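# NEWTON PATHS ON THE SEMIDEFINITE CONE: POLYNOMIAL EXPECTED COMPLEXITY FOR MONOTONE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Ralph's path search damps Newton's method along the Newton path of a normal mapping. Over a polyhedron this path is built by pivoting. We study it over the positive semidefinite cone, where pivots become changes of rank. For every monotone affine mapping, a bounded part of a Newton path with randomly perturbed ends has a polynomial expected number of rank changes. The polynomial involves the order of the matrices, bounds on the size of the path, and the reciprocal of the perturbation, but no condition number. If the mapping is strongly monotone, such a bounded path can be followed through its rank changes in an expected number of Newton iterations polynomial in these quantities and the logarithm of the condition number.

Restarts and rescaling then give a randomized nonsmooth Newton method for every solvable monotone affine semidefinite complementarity problem of order $n$. When the data and some solution have norm at most one, it reaches residual $\varepsilon$ in an expected $O(n^{14}\log^2(n/\varepsilon)\log\log(n/\varepsilon))$ iterations, in exact arithmetic. Semidefinite programs having a Karush-Kuhn-Tucker point are included.

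## 1. Introduction

Let $K$ be the cone of positive semidefinite matrices of order $n$, and let $F(z)=Mz+q$ be a monotone affine mapping of the symmetric matrices. The semidefinite complementarity problem is to find $z$ such that

$$z\succeq0,\qquad F(z)\succeq0,\qquad \langle z,F(z)\rangle=0. \tag{SDCP}$$

Write $x_+$ for the projection of $x$ on $K$, and $x_-=x_+-x$. The solutions of (SDCP) are the projections of the solutions of the normal equation (Robinson 1992)

$$F_K(x)\overset{\rm def}{=}F(x_+)-x_-=0. \tag{NE}$$

The *Newton path* from $x^0$ is defined by $F_K(p(t))=(1-t)F_K(x^0)$, $0\le t\le1$.

Ralph (1994) showed that searching such paths, for successive linearizations of a smooth mapping, makes Newton's method globally convergent under suitable invertibility conditions. This idea underlies the PATH solver (Dirkse and Ferris 1995). In the strongly monotone case his Proposition 11 allows any closed convex set. He constructs the path only for polyhedral sets, however, and warns that even there it may have exponentially many pieces.

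The semidefinite cone adds two difficulties. The pieces of the path are curved, so they must themselves be followed numerically. Also, the pieces meet at singular matrices, where strict complementarity fails and $F_K$ need not be differentiable. We ask whether Newton's method can nevertheless solve (NE), by following Newton paths, in polynomially many iterations.

With randomization it can. Theorem 5 bounds the expected number of singular points on a bounded part of a random Newton path, assuming only monotonicity. Theorem 8 bounds the cost of following the path when $F$ is strongly monotone, and the modulus enters only through its logarithm. Theorem 12, our main result, joins many paths to solve a given, unperturbed monotone problem, for which a bound on the norm of a solution is known. It needs no strict complementarity, nondegeneracy or Slater condition, and the projection is never smoothed. Proposition 13 extends the count of singular points to nonlinear monotone families.

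Two observations drive the proofs. After a linear change of equations, $F_K$ becomes a monotone mapping $f$. If the residual is random, the density of $p(t)$ contains the factor $\det f'$, which cancels the small singular values that make the path long or ill conditioned. What remains is controlled by $\det(f'+\theta\,\mathrm{Id})$, whose integral is a volume because $f+\theta\,\mathrm{Id}$ is injective. Secondly, in eigenvalue coordinates the Vandermonde factor in the volume element clears every denominator of this determinant. The result is a polynomial of low degree in each eigenvalue, so its mass cannot concentrate near singular matrices.

The remaining sections are:

§2. Notation and preliminary results.
§3. Rank changes on a random Newton path.
§4. Following the path by Newton's method.
§5. Applications.

We turn to related work. Local convergence of nonsmooth Newton methods on $K$ rests on semismoothness of the projection (Sun and Sun 2002) and on nondegeneracy at the solution (Chan and Sun 2008). Global versions, such as that of Li, Wen, Yang and Yuan (2018), use regularized steps and safeguards. Pataki (1996) describes a simplex-type method for semidefinite programming. Hauenstein, Mohammad-Nezhad, Tang and Terlaky (2022) show that a semidefinite program with a linearly varying objective has finitely many transition points. We know of no earlier polynomial bound, independent of conditioning, on the expected number of rank changes, nor of a bound polynomial in $n$ and $\log(1/\varepsilon)$ for a method that follows these nonsmooth paths.

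The closest results concern linear programming. After the smoothed analysis of Spielman and Teng (2004), Kelner and Spielman (2006) obtained a polynomial simplex-like method by combining random right-hand sides with rescaling. We adopt that plan. Bach, Black, Huiberts and Kafer (2025) also count pivots under random bounds. These arguments count edges of polyhedra. Attias, Dagan, Daskalakis, Yao and Zampetakis (2025) analyze a smooth homotopy for variational inequalities with a randomly perturbed mapping. In our analysis $M$ is not random and the path is not smooth.

Several tools are borrowed. The transformation in §2 is that of Minty (1962), and integral bounds for minors of monotone mappings appear in Alberti and Ambrosio (1999). The eigenvalue estimates in Lemma 4 have the form of those of Wegner (1981) and Minami (1996). Section 4 uses pseudo-arclength continuation (Allgower and Georg 1990) and counts steps by a condition integral, as in Shub (2009). Section 5 uses the scaling of Nesterov and Todd (1997), an averaging step in the manner of Frank and Wolfe (1956), and an artificial variable as in Kojima, Mizuno and Yoshise (1989).

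Our exponents are not optimized, and they are far larger than those of interior-point methods (Kojima, Shindoh and Hara 1997). The method uses Ralph's paths but not his descent test, and we make no complexity claim for his unmodified algorithm. We count iterations in real arithmetic with exact spectral decompositions, rather than bit operations.

## 2. Notation and preliminary results

Let $E$ be the space of real symmetric matrices of order $n\ge2$, and $N=n(n+1)/2$ its dimension. We use the trace inner product, the Frobenius norm, and the closed unit ball $\mathbb B$. Linear and bilinear mappings on $E$ have the induced norms. The identity matrix is $I$ and the identity on $E$ is $\mathrm{Id}$. The mappings $x_+$, $x_-$ and $|x|=x_++x_-$ are Lipschitz of modulus 1. Constants in $O(\cdot)$ are absolute.

For monotone $M$ put $Q=(\mathrm{Id}+M)^{-1}(\mathrm{Id}-M)$. Then

$$Mz-w=\tfrac12(\mathrm{Id}+M)\,[(z-w)-Q(z+w)]. \tag{1}$$

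In particular $F_K=\frac12(\mathrm{Id}+M)f+q$, where

$$f(x)\overset{\rm def}{=}x-Q|x|.$$

Since $\|Q(z+Mz)\|^2=\|z+Mz\|^2-4\langle z,Mz\rangle$, we have $\|Q\|\le1$. If $M$ is strongly monotone of modulus $\delta_0$, then

$$\|Q\|\le1-2\delta_0/(1+\|M\|)^2. \tag{2}$$

When $\|Q\|\le1-\delta$ with $\delta>0$, the contraction principle shows that $f$ is bijective, and

$$\delta\|x-x'\|\le\|f(x)-f(x')\|\le2\|x-x'\|. \tag{3}$$

With $y^0=f(x^0)$ and $y^1=-2(\mathrm{Id}+M)^{-1}q$, the equation of the Newton path becomes

$$f(x)=(1-t)y^0+ty^1. \tag{P}$$

Let $d_1(x)\le d_2(x)$ be the two smallest absolute values of eigenvalues of $x$. Both functions are Lipschitz of modulus 1. The set $\Sigma=\{d_1=0<d_2\}$ is a smooth hypersurface, with surface measure $dS$. The set $\{d_2=0\}$ is a finite union of manifolds of dimension at most $N-3$.

For real $m$ define $\phi_m(x)=x\,\mathrm{sgn}(x-mI)$, so that $\phi_0(x)=|x|$.

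**Lemma 1.** *The mapping $\phi_m$ is smooth where $d=d_1(x-mI)>0$, and there*

$$\|\phi_m''(x)\|\le\frac4\pi\Big(\frac1d+\frac{|m|}{d^2}\Big).$$

*Suppose also that $\phi_m(x)=|x|$, where $x=U\,\mathrm{diag}(\lambda)\,U^T$ with $U$ orthogonal. Then $\phi_m'(x)$ is diagonal in an orthonormal basis of $E$ depending only on $U$, with entries*

$$\frac{\lambda_i+\lambda_j}{|\lambda_i|+|\lambda_j|},\qquad i\le j, \tag{4}$$

*read as $-\mathrm{sgn}\,m$ if $\lambda_i=\lambda_j=0$. In particular $\|\phi_m'(x)\|\le1$.*

PROOF. For nonsingular $x$ let $T_s=(x+\mathrm isI)^{-1}$. Then

$$\mathrm{sgn}\,x=\frac1\pi\int_{\mathbb R}\mathrm{Re}\,T_s\,ds,\qquad |x|=\frac1\pi\int_{\mathbb R}\mathrm{Re}\,(I-\mathrm isT_s)\,ds.$$

The second derivative of $T_s$ in $x$ has norm at most $2(d_1(x)^2+s^2)^{-3/2}$. Integration bounds the second derivatives of these two functions by $4/(\pi d_1^2)$ and $4/(\pi d_1)$. Now use $\phi_m(x)=|x-mI|+m\,\mathrm{sgn}(x-mI)$.

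The derivative of a matrix function is diagonal in the basis of symmetrized products of eigenvectors, and its entries are the divided differences of the scalar function (Bhatia 1997, §V.3). This gives (4). □

Put $D(x)=\phi_0'(x)$ for nonsingular $x$. For $x\in\Sigma$ put $D(x)=\phi_m'(x)$ with $m<0$ close to zero. Given $\theta>0$, define

$$A(x)=\mathrm{Id}-QD(x),\qquad J(x)=|\det(A(x)+\theta\,\mathrm{Id})|.$$

Thus $A$ is the derivative of $f$ at nonsingular points, and it gives the derivative of $f$ along $\Sigma$.

**Lemma 2.** *Let $\|Q\|\le1$, and let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $A=A(x)$. Then*

$$\sigma_1\cdots\sigma_{N-k}\le\theta^{-k}J(x),\qquad k=0,1,2. \tag{5}$$

*Suppose $A$ is invertible, $r$ is a unit vector, $\Pi$ is the orthogonal projection on $r^\perp$, and $\tau$ is the least of the $N-1$ singular values of $\Pi A:E\to r^\perp$. Then*

$$|\det A|\,\|A^{-1}r\|\le J(x)/\theta,\qquad |\det A|\,\|A^{-1}r\|/\tau\le J(x)/\theta^2. \tag{6}$$

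PROOF. Since $\|QD(x)\|\le1$, we have $A+A^*\succeq0$. Hence $(A+\theta\,\mathrm{Id})^*(A+\theta\,\mathrm{Id})\succeq A^*A+\theta^2\mathrm{Id}$. So $J^2\ge\prod_i(\sigma_i^2+\theta^2)$, which gives (5).

The compression of $AA^*$ to $r^\perp$ has determinant $\det(AA^*)\langle r,(AA^*)^{-1}r\rangle$. Therefore the singular values of $\Pi A$ have product $|\det A|\,\|A^{-1}r\|$. The $i$th largest of them is at most $\sigma_i$, so (6) follows from (5). □

The next lemma is where the structure of the cone matters most.

**Lemma 3.** *Let $X\subset E$ be compact, $h>0$ and $\kappa=4n^3/h$. For any linear $Q$, any $\gamma>0$ and $j=1,2$,*

$$\int_{X\cap\Sigma}J\,dS\le\kappa\int_{X+h\mathbb B}J\,dx,\qquad \int_{X\cap\{d_j\le\gamma\}}J\,dx\le(\kappa\gamma)^j\int_{X+2h\mathbb B}J\,dx.$$

PROOF. Let $P$ be a real polynomial of degree less than $n$. Markov's inequality gives $\max|P'|\le(2n^2/h)\max|P|$ on $[0,h]$. Integrating over an interval of length $h/(2n^2)$ adjacent to a maximizer of $|P|$, we get

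$$\max_{[0,h]}|P|\le\frac{4n^2}h\int_0^h|P|. \tag{7}$$

Weyl's integration formula (Anderson, Guionnet and Zeitouni 2010, §4.1) states that

$$dx=c_n|V(\lambda)|\,d\lambda\,dU,\qquad V(\lambda)=\prod_{i<l}(\lambda_i-\lambda_l),$$

where $\lambda$ ranges over $\mathbb R^n$ and $dU$ is Haar measure. A simple eigenvalue has gradient of norm 1. So $dS$ is given by the same formula restricted to $\lambda_i=0$ and summed over $i$.

Fix $U$, an index $i$, and nonzero values of the other eigenvalues, and let $\lambda_i=s>0$. The only entries (4) that vary with $s$ are $(s+\lambda_l)/(s-\lambda_l)$ with $\lambda_l<0$. Each occurs in one column of $A+\theta\,\mathrm{Id}$, so the determinant is affine in each. The product $V$ contains each factor $s-\lambda_l$ once. Hence $|V|J=|P(s)|$ for a polynomial $P$ of degree at most $n-1$. By the definition of $D$ on $\Sigma$, this also holds at $s=0$. The same reasoning applies to $s<0$, with another polynomial.

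If the point with $s=0$ lies in $X$, the segment $0\le s\le h$ lies in $X+h\mathbb B$. Apply (7), integrate over the other variables and sum over $i$. This proves the first inequality.

The second is trivial if $\gamma>h$, so let $\gamma\le h$. If $X$ meets the segment $0<s\le\gamma$, then the segment $0\le s\le h$ again lies in $X+h\mathbb B$, and

$$\int_0^\gamma|P|\le(4n^2\gamma/h)\int_0^h|P|.$$

Treat negative $s$ likewise, integrate, and sum over $i$ to obtain the case $j=1$. For $j=2$, apply this estimate successively to two eigenvalues on each of the four quadrants. A square of side $h$ that meets $X$ lies in $X+2h\mathbb B$, and there are fewer than $n^2$ pairs of indices. □

## 3. Rank changes on a random Newton path

On a connected piece of the path consisting of nonsingular matrices, the ranks of $x_+$ and $x_-$ are constant and add up to $n$. We therefore count singular points. Some randomness is needed: the exponential examples of Fathi (1979) for Lemke's algorithm can be placed on the diagonal of $E$.

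Given $0<\rho\le R$, set

$$h=\frac\rho{8N},\qquad\theta=\frac\rho{4NR},\qquad\kappa=\frac{4n^3}h=\frac{32n^3N}\rho. \tag{8}$$

**Lemma 4.** *Let $\|Q\|\le1$ and let $\Omega$ be a compact convex set containing a ball of radius $\rho$. On $X=R\mathbb B\cap f^{-1}(\Omega)$ define the measure $d\nu=J\,dx/\mathrm{vol}\,\Omega$. Then, for $\gamma>0$ and $j=1,2$,*

$$\nu(X)\le3,\qquad\nu\{d_j\le\gamma\}\le3(\kappa\gamma)^j,\qquad\int_{X\cap\Sigma}J\,dS\le3\kappa\,\mathrm{vol}\,\Omega.$$

PROOF. The Lipschitz mapping $f+\theta\,\mathrm{Id}$ is injective, since $x\mapsto Q|x|$ is nonexpansive. It carries $X+2h\mathbb B$ into

$$\Omega+(4h+\theta(R+2h))\mathbb B\subset\Omega+(\rho/N)\mathbb B.$$

By convexity the last set lies in a translate of $(1+1/N)\Omega$. The change of variables formula gives $\int_{X+2h\mathbb B}J\,dx\le3\,\mathrm{vol}\,\Omega$. Now apply Lemma 3. □

Our hypothesis on the *Random start* is:

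**(R)** The point $y^1$ is fixed. The point $y^0$ is uniformly distributed on a compact convex set $\Omega\subset y^1+\Gamma\mathbb B$ that contains a ball of radius $\rho$.

**Theorem 5.** *Suppose $\|Q\|\le1$, (R) holds, $R\ge\rho$ and $0<T<1$. The expected number of solutions $(x,t)$ of (P) with $x$ singular, $\|x\|\le R$ and $0\le t\le T$ is at most*

$$400\,n^3N^2\,\frac{\Gamma R}{\rho^2}\,\frac T{1-T}.$$

*Almost surely each such $x$ has exactly one zero eigenvalue.*

PROOF. Equation (P) says $\Phi(x,t)=y^0$, where $\Phi(x,t)=(f(x)-ty^1)/(1-t)$. The locally Lipschitz mapping $\Phi$ carries $\{d_2=0\}\times[0,T]$ to a null set. This proves the last claim.

By the area formula, the expected number of remaining solutions is the integral of the Jacobian of $\Phi|_{\Sigma\times[0,T]}$ over $\{\|x\|\le R,\ \Phi\in\Omega\}$, divided by $\mathrm{vol}\,\Omega$. The derivative of $\Phi$ along $\Sigma$ is $A(x)/(1-t)$, and $\partial_t\Phi=(\Phi-y^1)/(1-t)$. So on this set the Jacobian is at most

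$$(1-t)^{-N}\,\Gamma\,\sigma_1\cdots\sigma_{N-1}.$$

Now $\Phi\in\Omega$ means $f(x)\in\Omega_t\overset{\rm def}{=}(1-t)\Omega+ty^1$. This set has volume $(1-t)^N\mathrm{vol}\,\Omega$ and contains a ball of radius $(1-t)\rho$. Apply (5) and Lemma 4 with that radius, which replaces $\theta,\kappa$ by $(1-t)\theta,\ \kappa/(1-t)$. The expectation is at most

$$\int_0^T\frac{3\Gamma\kappa}{\theta(1-t)^2}\,dt=384\,n^3N^2\frac{\Gamma R}{\rho^2}\frac T{1-T}.\qquad\square$$

Suppose both ends are random: $y^0,y^1$ are independent and uniform on compact convex sets containing balls of radius $\rho$, and $\|y^1-y^0\|\le\Gamma$ always. Condition on $y^1$ for the first half of the path and on $y^0$ for the second. The expected number of singular points in $R\mathbb B$, for all $0\le t\le1$, is then at most $800\,n^3N^2\Gamma R/\rho^2$.

Alternatively we may randomize only the starting point. Given a bound on the norm of a solution, multiplying $z$ and $F$ by positive scalars achieves the *Normalization*:

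**(N)** $M$ is monotone, $\|M\|\le1$, $\|q\|\le1$, and (SDCP) has a solution $z^*$ with $\|z^*\|\le1$.

**Corollary 6.** *Assume (N), let $0<\varepsilon<1$, and choose $x^0$ uniformly in $-3I+\mathbb B$. The equation $F_K(x)=(1-t)F_K(x^0)$ has an expected $O(n^8/\varepsilon)$ solutions with $x$ singular and $0\le t\le1-\varepsilon$.*

PROOF. As $x^0\preceq0$, the matrix $c=-F_K(x^0)=-q-x^0$ satisfies $I\preceq c\preceq5I$. At any solution $x_-=F(x_+)+(1-t)c$. Monotonicity and complementarity give

$$0\le\langle x_+-z^*,\,x_--(1-t)c-F(z^*)\rangle\le-(1-t)\langle c,x_+-z^*\rangle.$$

So $\mathrm{tr}\,x_+\le5\sqrt n$, and $\|x\|=O(\sqrt n)$. Also $y^0=2(\mathrm{Id}+M)^{-1}x^0$ is uniform on an ellipsoid containing a unit ball, and $\|y^1-y^0\|\le2\|c\|$. Apply Theorem 5 with $\rho=1$ and $R,\Gamma=O(\sqrt n)$. □

Restarts will replace $1/\varepsilon$ by a logarithm in §5.

## 4. Following the path by Newton's method

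In this section $\|Q\|\le1-\delta$ with $\delta>0$. Write the segment to be followed as $y+sr$, $0\le s\le S$, where $\|r\|=1$, $S\le\Gamma$ and $\Gamma\ge1$. Let $\hat p(s)=f^{-1}(y+sr)$ for all real $s$. With $\Pi$ and $\tau=\tau(x)$ as in Lemma 2, define

$$s(x)=\langle r,f(x)-y\rangle,\qquad\ell(x)=\min\Big\{\frac{\tau(x)d_1(x)}{100},\ \frac{S-s(x)}{10}\Big\},$$

where $\tau d_1$ is zero at singular points.

Choose a threshold $\gamma\in(0,1)$, put $\Delta=\delta^2\gamma/64$, and choose an accuracy $0<\eta\le\Delta/100$. Let $k_*$ be the least positive integer with $\Gamma\,2^{1-2^{k_*}}\le\delta\eta/2$. Thus $k_*=O(\log\log(\Gamma/\delta\eta))$.

**Path following procedure.** Given $x$ within $\Delta/100$ of $\hat p(0)$, repeat the applicable step.

*Long step*, if $\ell(x)\ge\Delta$. Let $u$ be the unit vector in the Newton direction $A(x)^{-1}r$. Starting from $x$, perform $k_*$ Newton iterations on

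$$H(x')\overset{\rm def}{=}\Pi(f(x')-y)+(\langle u,x'-x\rangle-\ell(x))\,r=0.$$

Replace $x$ by the result.

*Short step*, if $\ell(x)<\Delta$. Let $s'=\min\{s(x)+\Delta,S\}$. For each of $m=\gamma/2$ and $m=-\gamma/2$, perform $k_*$ Newton iterations from $x$ on

$$x'-Q\phi_m(x')=y+s'r, \tag{9}$$

abandoning the run if an iteration is undefined. If either result satisfies $\|f(x')-y-s'r\|\le\delta\eta$, replace $x$ by it, and stop if $s'=S$. If neither does, report failure.

The short step plays the part of a pivot: it tries both signs for an eigenvalue near zero. Put $\psi(x)=\max\{\Delta,\ell(x)\}$.

**Lemma 7.** *The procedure ends after at most $1+8\Lambda$ steps, where*

$$\Lambda=\int_0^S\frac{\|\hat p'(s)\|}{\psi(\hat p(s))}\,ds.$$

*Unless it reports failure, it ends within $\eta$ of $\hat p(S)$. It does not fail if $d_2\ge\gamma$ on $\hat p([0,S])$.*

PROOF. We maintain a parameter $s_0\in[0,S]$ with $\|x-\hat p(s_0)\|\le\Delta/100$. Note that then $|s(x)-s_0|\le\Delta/50$. We show that each step except the last advances $\hat p(s_0)$ by arc length at least $\psi(x)/4$.

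*Long step.* Write $\ell,\tau,d$ for the values of $\ell,\tau,d_1$ at $x$, and let $B=x+4\ell\mathbb B$. Since $\tau\le2$, we have $4\ell\le0.08d$. So Lemma 1 gives $\|H''\|\le2/d$ on $B$. As $u$ spans the kernel of $\Pi A(x)$, the least singular value of $H'(x)$ is $\min\{\tau,1\}\ge\tau/2$. On $B$ we have $\|H'(x')-H'(x)\|\le0.08\tau$, and hence $\|H'(x')^{-1}\|\le3/\tau$.

Let $v(x')=H'(x')^{-1}r$. Then $v(x)=u$, and on $B$

$$\|v-u\|\le0.24,\qquad\langle u,v\rangle=1,\qquad\Pi Av=0.$$

Thus $Av$ is a nonzero multiple of $r$. The multiple is positive at $x$, so by continuity it is positive on $B$. Since $\hat p'=A^{-1}r$, it follows that $\langle u,\hat p'\rangle\ge\frac45\|\hat p'\|$ while the path is in $B$.

The path is unbounded by (3). Moving forward from $s_0$, it therefore meets the hyperplane $\langle u,x'-x\rangle=\ell$ after an arc length between $0.99\ell$ and $1.27\ell$. The meeting point $\hat p(s_1)$ is a zero of $H$ within $2\ell$ of $x$. By (3), $s_1\le s(x)+3\ell<S$.

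The errors of the Newton iterates relative to this zero satisfy

$$e_{k+1}\le3e_k^2/(\tau d),\qquad e_0\le2\ell\le\min\{\tau d/50,\Gamma\}.$$

So the iterates stay in $B$ and $e_k\le\Gamma\,2^{1-2^k}$. The result is within $\eta$ of $\hat p(s_1)$.

*Short step.* An accepted point is within $\eta$ of $\hat p(s')$, by (3). If $s'<S$, the arc length gained is at least $(s'-s_0)/2\ge\Delta/4$.

Suppose $d_2(\hat p(s'))\ge\gamma$. Then one of the intervals $(0,\gamma)$ and $(-\gamma,0)$ contains no eigenvalue of $\hat p(s')$. Let $m$ be its midpoint. Then $\phi_m(\hat p(s'))=|\hat p(s')|$, so $\hat p(s')$ solves (9).

By Lemma 1, the derivative of the left side of (9) at this solution has inverse of norm at most $1/\delta$. Its second derivative is bounded by $16/\gamma$ within distance $\gamma/4$. The inverse is therefore bounded by $2/\delta$ within distance $\delta\gamma/32$. Since $0\le s'-s_0\le1.02\Delta$, the Newton errors satisfy

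$$e_0\le2\Delta/\delta=\delta\gamma/32,\qquad e_{k+1}\le16e_k^2/(\delta\gamma).$$

Hence $e_{k_*}\le\delta\eta/2$, and this run passes the test.

*Counting.* By Lemma 1, $\tau d_1$ is locally Lipschitz of modulus 4 on the nonsingular matrices. It is also bounded by $2d_1$, so it is Lipschitz of modulus 4 on $E$. Thus $\psi$ is Lipschitz of modulus $1/5$. On the first $\psi(x)/4$ of the arc covered by a step, $\psi$ is at most $2\psi(x)$. Each step except the last therefore contributes at least $1/8$ to $\Lambda$. □

**Theorem 8.** *Suppose $\|Q\|\le1-\delta$ with $\delta>0$, and (R) holds with $\rho\le1\le\Gamma$. Suppose the solution $p(t)$ of (P) satisfies $\|p(t)\|\le R$ for all $y^0\in\Omega$ and $0\le t\le1/2$, where $R\ge1$. Let $0<\vartheta<1$ and*

$$\gamma=\frac{\vartheta\delta}{100\,\Gamma\kappa^2}.$$

*Apply the procedure to $p([0,1/2])$, in either direction. It fails with probability at most $\vartheta$, and its expected number of steps is*

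$$O\Big(n^3N^3\,\frac{\Gamma R^2}{\rho^3}\,\log\frac1\Delta\Big).$$

*Each step uses $O(\log\log(\Gamma/\delta\eta))$ Newton iterations.*

PROOF. For $t\le1/2$ the set $\Omega_t$ contains a ball of radius $\rho/2$. Let $\nu_t$ be the measure of Lemma 4 for this set and radius, so that $\theta,\kappa$ become $\theta/2,\,2\kappa$. The point $p(t)$ has density $|\det A|/\mathrm{vol}\,\Omega_t$ on $f^{-1}(\Omega_t)\subset R\mathbb B$. By (5) its law is dominated by $\nu_t$.

The path is Lipschitz in $t$ of modulus $\Gamma/\delta$. Take a grid of spacing $\delta\gamma/\Gamma$ in $[0,1/2]$. If $d_2<\gamma$ somewhere on the half path, then $d_2\le2\gamma$ at a grid point. The probability of this is at most

$$\frac{2\Gamma}{\delta\gamma}\cdot3(4\kappa\gamma)^2\le\vartheta.$$

It remains to bound $\mathbb E\Lambda$. Let $t_e\in\{0,1/2\}$ be the final parameter and $L=\|y^1-y^0\|\le\Gamma$. For each $t$, almost surely $\|p'(t)\|=L\|A^{-1}r\|$. Also $S-s(p(t))=L|t-t_e|$. Since $\tau\le2$,

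$$\frac{\|p'(t)\|}{\psi(p(t))}\le\frac{100\,\Gamma\|A^{-1}r\|}{\tau\max\{\Delta,d_1\}}+\frac{\|A^{-1}r\|}{\max\{\Delta/\Gamma,\ |t-t_e|/10\}}.$$

The bounds (6) hold for every unit vector, so it does not matter that $r$ is random. They show that the first term has expectation at most

$$\frac{400\,\Gamma}{\theta^2}\int\frac{d\nu_t}{\max\{\Delta,d_1\}}=\frac{400\,\Gamma}{\theta^2}\int_\Delta^\infty\frac{\nu_t\{d_1\le s\}}{s^2}\,ds=O\Big(\frac{\Gamma\kappa}{\theta^2}\log\frac1\Delta\Big).$$

Here we used $\nu_t\{d_1\le s\}\le3\min\{2\kappa s,1\}$.

Similarly $\mathbb E\|A^{-1}r\|\le6/\theta$. So the integral over $t$ of the second term has expectation $O(\theta^{-1}\log(\Gamma/\Delta))$. This is absorbed by the first bound, because $\Delta\le1/\Gamma$. Substitute (8) and apply Lemma 7. □

The bounds in Lemma 7 depend only on the exact path. The error in the starting point may therefore depend on $y^0$ in any way. A path with both ends random is followed by applying Theorem 8 to each half.

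## 5. Applications

### 5.1. Restarted Newton paths

In this subsection $F(z)=Mz+q$ is strongly monotone of modulus $\delta_0\in(0,1]$, and $F(I)=I$. Both assumptions are removed in §5.2. We join random Newton paths, each with $R$, $\Gamma$ and $1/\rho$ polynomial in $n$ in suitable coordinates.

**Definition 9.** A *station* is a triple $(a,b,\mu)$ with $a,b\succ0$ and $\mu>0$, such that all eigenvalues of $ab$ are at least $\mu$ and $\langle a,b\rangle\le12n\mu$. Its *coordinates* are given by

$$(z,w)\mapsto\mu^{-1/2}(gzg^T,\ g^{-T}wg^{-1}),\qquad g=(a^{1/2}ba^{1/2})^{1/4}a^{-1/2}.$$

This change preserves the semidefinite order, ranks and complementarity. It carries the graph of $F$ to that of another strongly monotone affine mapping, and it acts on $x$ through the pair $(x_+,x_-)$. We keep the letters $F,M,Q,f$ for the transformed objects. In station coordinates,

$$a=b=v,\qquad v\succeq I,\qquad\|v\|^2\le12n.$$

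Let $\rho_0=1/(100\sqrt n)$. A *draw* at a station chooses $\xi$ uniformly in $\rho_0\mathbb B$ and sets, in station coordinates,

$$\alpha=0.85v^{-1}+\xi,\qquad\beta=0.85v^{-1}-\xi,\qquad\bar a=v-\alpha,\qquad\bar b=v-\beta.$$

Since $\frac54\rho_0I\preceq0.05v^{-1}$, we have in any coordinates

$$a/10\preceq\bar a\preceq a,\qquad b/10\preceq\bar b\preceq b. \tag{10}$$

The *Shifted equation* of the draw is (NE) with $q$ replaced by $\bar b-M\bar a$:

$$M(x_+-\bar a)-(x_--\bar b)=0. \tag{S}$$

By (1) it is equivalent to

$$f(x)=(\bar a-\bar b)-Q(\bar a+\bar b). \tag{11}$$

In station coordinates the right side of (11) is uniform on a ball of radius $2\rho_0$. Moving $(\bar a,\bar b)$ along a segment from one draw to another traces a Newton path.

**Restarted Newton path method.** Let $0<\varepsilon\le1/2$ and $\omega=1/(1200n)$. Let $k_0$ be the least nonnegative integer with $4^{k_0}\ge10\sqrt n\|M\|$. The stations numbered $k=-k_0,\dots,0$ are $(2^kI,2^{-k}I,1)$. For $k=-k_0,-k_0+1,\dots$ do the following.

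*Arrival.* Make a fresh draw at station $k$ and follow the Newton path to the solution $x$ of its equation (S).

*Update*, if $k\ge0$. In station coordinates put $z=x_++\alpha$ and $w=F(z)$. Transform these back, and let station $k+1$ be

$$a'=(1-\omega)a+\omega z,\qquad b'=(1-\omega)b+\omega w,\qquad\mu'=(1-\omega/5)^2\mu.$$

If $12n\mu'\le\varepsilon$, stop and return $a'$.

*Departure.* Make another fresh draw at station $k$ and follow the Newton path to the solution of its equation (S).

No path is needed for the first arrival. There (10) gives $\bar b-M\bar a\succeq0$, so the solution is $x=M\bar a-\bar b$. Every other path is divided at its midpoint. Each half is followed by the procedure of §4, in the coordinates of the station whose draw is at its end. The purpose of the departure draw is to make the start of the next path independent of the next station.

**Lemma 10.** *Suppose each computed arrival point has residual at most $\rho_0/4$ in (S), measured in station coordinates. Then every triple generated is a station, and $b=F(a)$ for $k\ge0$. Consecutive stations satisfy*

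$$a/2\preceq a'\preceq2a,\qquad b/2\preceq b'\preceq2b. \tag{12}$$

PROOF. The claims are clear up to station 0. From there we also prove by induction that

$$\Psi\overset{\rm def}{=}\langle a,b\rangle/\mu-\log\det(ab/\mu)\le6n.$$

Initially $\Psi=n$. Work in station coordinates, where $\mu=1$, and put $P=\|v\|^2$ and $\chi=\langle v^{-1},z+w\rangle$.

As $b=F(a)$, the matrix $\beta'=w-x_-$ differs from $\beta$ by the residual in (S). Hence

$$0.8v^{-1}\preceq\alpha,\beta'\preceq0.9v^{-1},\qquad z\succeq\alpha,\qquad w\succeq\beta'.$$

Expanding $\langle z-\alpha,w-\beta'\rangle=0$ gives $\langle z,w\rangle\le0.9\chi$. Monotonicity gives

$$\chi\le\langle v,z+w\rangle\le P+\langle z,w\rangle.$$

Thus $\chi\le10P\le120n$, and $\omega\chi\le0.1$. Since $0\preceq z,w\preceq\chi v$, (12) follows. Also $b'=F(a')$, because $F$ is affine.

Both $a'$ and $b'$ dominate $(1-\omega)v+0.8\omega v^{-1}$, which dominates $(1-\omega/5)I$ because $v\succeq I$. So the eigenvalues of $a'b'$ are at least $\mu'$.

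By monotonicity, $\langle a',b'\rangle\le(1-\omega)P+\omega\langle z,w\rangle$. As $\mu'\ge1-2\omega/5$,

$$\langle a',b'\rangle/\mu'\le(1-\omega/2)P+0.95\,\omega\chi.$$

Each eigenvalue $\zeta$ of $v^{-1}z$ or $v^{-1}w$ satisfies $0\le\omega\zeta\le0.1$. So

$$\log(1-\omega+\omega\zeta)\ge\log(1-\omega)+0.95\,\omega\zeta.$$

Summing over these $2n$ eigenvalues, and using $\mu'\le1$, we get

$$\log\det(a'b'/\mu')\ge\log\det v^2-3n\omega+0.95\,\omega\chi.$$

Therefore $\Psi'\le\Psi-\omega P/2+3n\omega$. Since $P\ge\Psi$, this gives $\Psi'\le6n$. Finally $s\le2(s-\log s)$ for all $s>0$, so $\langle a',b'\rangle/\mu'\le2\Psi'\le12n$. □

**Theorem 11.** *Let $F$ be affine and strongly monotone of modulus $\delta_0\in(0,1]$, with $F(I)=I$. Let $0<\varepsilon\le1/2$ and*

$$\mathcal L=\log\frac{n(2+\|M\|)}{\delta_0\varepsilon}.$$

*With the parameters of §4 chosen as below, the method fails with probability at most $1/2$. Otherwise it returns $a\succ0$ with $F(a)\succ0$ and $\langle a,F(a)\rangle\le\varepsilon$. The paths it follows have an expected $O(n^{21/2}\mathcal L)$ singular points in all, and it performs an expected $O(n^{14}\mathcal L^2\log\mathcal L)$ Newton iterations.*

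PROOF. The values of $\mu$ are fixed in advance. So the number of half paths in a successful run is known, and it is $O(n\mathcal L)$. Let $\vartheta$ be the reciprocal of twice this number.

*Parameters.* Every station used has $\varepsilon/(12n)<\mu\le1$. For $k\ge0$, monotonicity against the pair $(I,I)$ gives

$$\mathrm{tr}\,a+\mathrm{tr}\,b\le n+\langle a,b\rangle\le13n.$$

For $k<0$ each trace is at most $2^{k_0}n$. From $v\succeq I$ we get

$$g^Tg\preceq b/\sqrt\mu,\qquad g^{-1}g^{-T}\preceq a/\sqrt\mu.$$

Thus each change of coordinates and its inverse are Lipschitz of modulus $\exp O(\mathcal L)$, as are the induced mappings of $x$.

By (2), a single $\delta=\exp(-O(\mathcal L))$ gives $\|Q\|\le1-\delta$ at all stations. Take

$$\rho=2\rho_0,\qquad R=960n,\qquad\Gamma=56\sqrt n,$$

and take $\gamma,\Delta$ from §4. Then $\log(1/\Delta)=O(\mathcal L)$. We can choose $\eta=\exp(-O(\mathcal L))$ so that an error $\eta$ stays below $\Delta/100$ after a change of station coordinates, and gives residual at most $\rho_0/4$ in (S). By induction, Lemmas 7 and 10 then apply until the method stops.

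*One half path.* Work in the coordinates of the draw at its end, and give that draw the parameter $t=0$. By (10) and (12), the moving pair satisfies

$$I/20\preceq\bar a(t),\bar b(t)\preceq2v,\qquad0\le t\le1/2.$$

Up to $t=1$ the pair lies between $0$ and $2v$. So the right side of (11) has norm at most $8\|v\|$, and the whole segment has length at most $16\sqrt{12n}\le\Gamma$.

Monotonicity in (S) gives $\langle x_+-\bar a,x_--\bar b\rangle\ge0$. Hence on the half path

$$\tfrac1{20}\,\mathrm{tr}\,|x|\le\langle x_+,\bar b\rangle+\langle x_-,\bar a\rangle\le\langle\bar a,\bar b\rangle\le48n,$$

and $\|x\|\le R$.

*Summation.* The stations at the two ends of a path are determined before either of its draws is made. Condition on the history up to that moment and on the draw at the far end. Then (R) holds. The number of singular points, the integral $\Lambda$ and the event that $d_2<\gamma$ somewhere depend only on the exact path, and an earlier failure can only reduce the counts.

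Theorem 5 gives an expected $O(n^{19/2})$ singular points on each half path. Theorem 8 gives an expected $O(n^{13}\mathcal L)$ steps, each of $O(\log\mathcal L)$ iterations, and failure probability at most $\vartheta$. Sum over the half paths. □

### 5.2. Monotone problems and semidefinite programming

We can now prove the main result.

**Theorem 12.** *Assume (N), and let $0<\varepsilon\le1/2$. Apply the restarted Newton path method to the mapping $\tilde F$ below, repeating independently after any failure. It yields $x$ with $\|F_K(x)\|\le\varepsilon$ after an expected*

$$O\big(n^{14}\log^2(n/\varepsilon)\log\log(n/\varepsilon)\big)$$

*Newton iterations. The expected total number of singular points on the paths followed is $O(n^{21/2}\log(n/\varepsilon))$.*

PROOF. Let $c=I-F(I)/(2n)$. Since $\|F(I)\|\le\sqrt n+1\le2n$, we have $0\preceq c\preceq2I$. Let $\delta_0=c_0\varepsilon^2/n^4$, where $c_0>0$ is a small absolute constant. For symmetric matrices of order $n+1$ define

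$$Z=\begin{pmatrix}z&\zeta\\ \zeta^T&z_0\end{pmatrix},\qquad F_0(Z)=\begin{pmatrix}F(z)/(2n)+z_0c&0\\0&1+\langle c,I-z\rangle\end{pmatrix},$$

and put $\tilde F(Z)=F_0(Z)+\delta_0(Z-I)$.

The mapping $F_0$ is monotone. So $\tilde F$ is strongly monotone of modulus $\delta_0$. Its linear part has norm $O(\sqrt n)$, and $\tilde F(I)=I$. Apply Theorem 11 with tolerance $\delta_0$, so that $\mathcal L=O(\log(n/\varepsilon))$. The expected number of attempts is at most 2, which gives the stated counts.

We obtain $Z\succ0$ and $W=\tilde F(Z)\succ0$ with $\langle Z,W\rangle\le\delta_0$. From $\langle Z-I,W-I\rangle\ge0$ we get $\|Z\|\le n+2$.

Let $Z^*=\mathrm{diag}(z^*,0)$ and $W^*=F_0(Z^*)$. These matrices are positive semidefinite and complementary, and the last diagonal entry of $W^*$ is at least 1 because $z^*\preceq I$. Monotonicity of $F_0$ gives

$$z_0\le\langle Z,W^*\rangle\le\langle Z,W\rangle-\delta_0\langle Z-Z^*,Z-I\rangle=O(n^2\delta_0).$$

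Let $w$ be $2n$ times the leading block of $W$. Then $z,w\succeq0$ and $\|w-F(z)\|=O(n^{7/2}\delta_0)$. The other blocks contribute nonnegatively to $\langle Z,W\rangle$, since the off-diagonal block of $W$ is $\delta_0\zeta$. Hence $\langle z,w\rangle\le2n\delta_0$.

Put $x=z-w$ and $e=z-x_+=w-x_-$. Then

$$\|e\|^2=\langle z-x_+,w-x_-\rangle\le\langle z,w\rangle,\qquad F_K(x)=F(z)-w+(\mathrm{Id}-M)e.$$

So $\|F_K(x)\|\le O(n^{7/2}\delta_0)+2\sqrt{2n\delta_0}$, which is at most $\varepsilon$ when $c_0$ is small. □

Consider the semidefinite program

$$\min\ \langle C_0,z\rangle\quad\text{subject to}\quad z\succeq0,\quad\langle C_i,z\rangle\ge r_i\quad(i=1,\dots,m).$$

For $Z$ of order $n+m$, let $z$ be its leading block and $y_1,\dots,y_m$ its remaining diagonal entries. Define

$$F(Z)=\mathrm{diag}\Big(C_0-\sum_iy_iC_i,\ \langle C_1,z\rangle-r_1,\ \dots,\ \langle C_m,z\rangle-r_m\Big).$$

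The linear part of $F$ is skew. The pairs $(z,y)$ arising from solutions of (SDCP) are exactly the Karush-Kuhn-Tucker pairs. Theorem 12 therefore applies, after scaling, whenever such a pair exists within a known bound. Equality constraints may be written as pairs of inequalities.

### 5.3. Nonlinear parametric problems

The count of rank changes does not require $F$ to be affine, provided both $z$ and $F(z)$ are shifted at random. No bound on derivatives with respect to $z$ is needed.

**Proposition 13.** *Let $F_t:E\to E$, $0\le t\le1$, be monotone mappings, continuously differentiable in $(z,t)$. Let $0<\rho\le R$, and suppose $\|\partial_tF_t(z)\|\le\Gamma$ whenever $\|z\|\le R+\rho$. Let $u,v$ be independent and uniform in $\rho\mathbb B$. Then the expected number of solutions $(x,t)$ of*

$$F_t\big(x_++\tfrac12(v+u)\big)=x_-+\tfrac12(v-u)$$

*with $x$ singular and $\|x\|\le R$ is at most $800\,n^3N^2\Gamma R/\rho^2$.*

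PROOF. The mapping $\mathrm{Id}+F_t$ is a diffeomorphism. So $G_t=2(\mathrm{Id}+F_t)^{-1}-\mathrm{Id}$ is continuously differentiable in both arguments, and $\|G_t'\|\le1$. The equation reads

$$u=G_t(|x|+v)-x.$$

At any solution with $\|x\|\le R$ and $u,v\in\rho\mathbb B$, we have $\|\partial_tG_t\|\le2\Gamma$. Use the constants (8), and write $J_{t,\zeta}$ for the function $J$ formed with $Q=G_t'(\zeta)$.

For fixed $v$, apply the area formula and (5) as in Theorem 5. Points with $d_2=0$ again occur with probability zero. Then integrate over $v$ and substitute $\zeta=|x|+v$. The expectation is at most

$$\frac{2\Gamma}{\theta\,\mathrm{vol}(\rho\mathbb B)^2}\int_0^1\!\int_E\int_{X_{t,\zeta}\cap\Sigma}J_{t,\zeta}\,dS\,d\zeta\,dt,$$

where

$$X_{t,\zeta}=\{x\in R\mathbb B:\ \|\zeta-|x|\|\le\rho,\ \|G_t(\zeta)-x\|\le\rho\}.$$

For fixed $t$ and $\zeta$ the operator $Q$ is constant. So Lemma 3 bounds the inner integral by $\kappa$ times the integral over $X_{t,\zeta}+h\mathbb B$.

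Now return to the variable $v=\zeta-|x|$, which lies in $(\rho+h)\mathbb B$. For fixed $v$ and $t$, the integrand is the Jacobian of the injective mapping

$$x\mapsto(1+\theta)x-G_t(|x|+v).$$

On the domain of integration its values have norm at most $\rho+h+\theta(R+h)$. The integral over $(x,v)$ is therefore at most

$$\Big(1+\frac1{8N}\Big)^N\Big(1+\frac5{8N}\Big)^N\mathrm{vol}(\rho\mathbb B)^2\le3\,\mathrm{vol}(\rho\mathbb B)^2.$$

The expectation is at most $6\Gamma\kappa/\theta=768\,n^3N^2\Gamma R/\rho^2$. □
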